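# Local Fine-Graining of Spatial Tensor Models: A Trade-off Between Rank and Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-resolution tensor learning trains a latent factor model on successively finer grids. Zheng, Yu and Yue asked whether local gradient statistics can decide which parts of the grid to refine. We determine how well this can work in the worst case, for the logistic loss and $p\ge2$ spatial modes.

Suppose a rank-$K$ model separates the data on some grid with $n$ splits. The learner sees exact cell statistics on its current grid, makes $N\ge n$ splits, and fits rank $r\ge K$. Put $s=\lfloor r/K\rfloor$. The best loss that a deterministic learner can guarantee lies between $(cn/N)^s$ and $(pn/N)^s$, where $c>0$ depends only on $K$. The lower bound holds for $N\le 2^{cn}$ when $s=1$, and for $N\le cn^{s/(s-1)}$ when $s\ge2$.

For arbitrary data and fixed $p$ and $K$, rank $\Theta(\log n)$ is necessary and sufficient to come within a constant factor of the best rank-$K$ loss using $O(n)$ splits. The lower bounds use the Borsuk–Ulam theorem. The upper bounds count splits and not computation.

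## 1 Introduction

This paper is about where a spatial tensor model should spend its resolution. In a model of basketball shots, one latent factor varies with the ballhandler's position and another with a defender's position. Small cells may be needed near the basket and be wasted at mid-court.

The MRTL algorithm of Zheng, Yu and Yue [1] refines all cells together, at moments chosen from gradient statistics. Their paper closes with the problem of refining individual cells using local statistics. There is reason to expect a strong guarantee. When every cell has its own free parameter, a local rule of Binev [7] comes within a factor of two of the best partition while using twice as many splits.

We show that no such guarantee holds for latent factor models of fixed rank. To see the difficulty, view the occupied cells of a matrix as edges between rows and columns. Take a long cycle whose labels multiply to $-1$. Every cell has a pure label, yet no rank-one model fits them all. Refining one particular row far enough may break the cycle, but the current statistics do not identify that row. A second latent factor removes this obstacle, and higher-dimensional obstacles then take its place.

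**Our Contributions.** The analysis has three ingredients. First, a minimax argument shows that a learner can either refine productively or find many rank-$K$ models that fail in different places. Second, adding $s$ such models raises the fraction of unexplained data to the power $s$. Third, a topological construction shows that no other use of the extra rank gives a better exponent.

With the notation of the abstract, the results are as follows.

- For deterministic rules on separable data, the optimal loss is $(\Theta(n/N))^{\lfloor r/K\rfloor}$ in the stated range, for fixed $p$ and $K$ (Theorem 4.1). This remains true if the rule sees a fixed number of finer levels.
- On arbitrary data, one rule comes within a factor $1+\epsilon$ of the best loss using $O(pn/\epsilon)$ splits and logarithmic rank, for $0<\epsilon\le1$ (Theorem 4.6).
- Any finite factor, even in expectation, needs exponentially many splits when $r<2K$. With $O(n)$ splits it needs rank $\Omega(\log n)$ (Corollary 4.7).
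- For separable single-task data with $p=2$, $K=1$ and fixed $r\ge2$, guaranteeing zero loss takes $\Theta(n^{r/(r-1)})$ splits (Theorem 4.8).

## 2 Related Work

MRTL [1] was developed further by Park et al. [2], who compare several global fine-graining criteria. The cost of optimization across a hierarchy of resolutions or accuracies is analyzed in [3, 4, 5]. These works choose a level of a given hierarchy. Our question is which grid to build.

The closest guarantees come from adaptive tree approximation, introduced by Binev and DeVore [6]. There the loss is a sum of subadditive errors, one per cell. After $N$ splits, Binev's rule [7] is within a factor $(N+1)/(N-n+1)$ of the best tree with $n$ splits. Binev, Fierro and Veeser [8] extend this approach to conforming meshes. A rank constraint couples distant cells, so these results do not apply. We know of no earlier bounds for local refinement under such a constraint.

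Several of our tools are borrowed. The credits in Algorithm 1 follow the penalized errors of [6, 7] and the primal–dual covering method of Bar-Yehuda and Even [9]. Hatami, Hosseini and Meng [10] used the Borsuk–Ulam theorem to bound the sign-rank of partial matrices, and Lemma 4.4 follows their strategy. Joins of spheres and general position via polynomials are standard in that subject [11]. What is new in our matrix is that it has many cheap repairs to rank $K$, with no row involved in many of them. Lemma 4.9 adapts Papasoglu's minimal-separator argument [12]. It is a signed analogue of a coloring theorem of Kierstead, Szemerédi and Trotter [13].

## 3 Tensor Latent Factor Models on Local Grids

Data are drawn from a distribution $P$ on triples $(a,x,y)$. Here $a$ belongs to a finite set of tasks, $x\in[0,1)^p$ holds one position per spatial mode, and $y=\pm1$.

**Grids.** Each mode has its own tree of dyadic intervals. A *grid* $G$ is a finite set of intervals from these $p$ trees that is closed under taking ancestors. Its members are the intervals that have been split. The resulting leaves are its *bins*, and a *cell* is a product of one bin from each mode. Only the tree structure matters, so a mode may also be a court halved in alternating directions.

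**Latent Factor Models.** A rank-$r$ model on $G$ is a function

$$f(a,x)=\sum_{k=1}^r A_{ak}\prod_{i=1}^p B^{(i)}_k(x_i),$$

where each $B^{(i)}_k$ is constant on the bins of mode $i$. It has $r(|G|+p)$ spatial parameters. A per-task bias counts as one component. With $\ell(z)=\log_2(1+e^{-z})$, define

$$L_r(G)=\inf_f\ \mathbb E\,\ell\big(yf(a,x)\big),\qquad \mathrm{OPT}=\min_{|S|\le n}L_K(S).$$

Refining $G$ or increasing $r$ cannot increase $L_r(G)$. The data are *separable* if $\mathrm{OPT}=0$. Since a grid has finitely many cells, this means that some rank-$K$ model on a grid with at most $n$ splits has $yf>0$ almost surely.

**Fine-graining Rules.** A *rule* starts from the empty grid and splits at most $N$ bins, one at a time. Before each split it sees the exact joint law of the task, the label and the current cell of $x$. A rule with *lookahead* $h$ sees this law with every bin subdivided $h$ more times. The rule may know all the parameters. It is charged $L_r(G)$, where $G$ is its final grid.

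The observed law determines the loss and the gradient distribution of every model on the current grid. It therefore determines the population versions of the loss, entropy and moment criteria of [1]. Their information gain is covered by $h=1$, and minibatch versions are randomized rules. Rules that also coarsen are covered if $N$ counts all intervals ever split.

## 4 Local Multi-resolution Learning

**Setting Bins Aside.** Let $X$ be a set of at most $n$ bins of $G$. A position $x$ *avoids* $X$ if none of its $p$ bins is in $X$. Define

$$D(X)=\inf_f\ \mathbb E\big[\ell(yf(a,x))\,\mathbf 1\{x\text{ avoids }X\}\big],$$

where $f$ ranges over rank-$K$ models on $G$. This quantity is determined by what the rule sees.

**Spread Distributions.** Put $\delta=n/N$. A distribution over such sets $X$ is *spread* if each bin lies in $X$ with probability at most $\delta$. Let $\theta(G)$ be the least $\theta$ for which the sets with $D(X)\le\theta$ support a spread distribution. It exists because $D$ takes finitely many values and the point mass on $\emptyset$ is spread.

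The sets with $D(X)<\theta(G)$ support no spread distribution. By the minimax theorem, there is a probability vector $w$ on the bins such that

$$w(X)>\delta\quad\text{whenever } |X|\le n \text{ and } D(X)<\theta(G).\tag{1}$$

If there are no such sets, any $w$ will do.

> **Algorithm 1: Fine-graining by credits**
>
> 1. Start with $G=\emptyset$. Every interval has credit $0$.
> 2. Repeat $N$ times:
>    - Choose $w$ satisfying (1).
>    - Raise the credits of the bins at rates $w$ until some bin has credit $1$.
>    - Split one such bin.
> 3. Return $G$.

### 4.1 Loss Analysis

The main theorem shows that Algorithm 1 has the best possible exponent at every rank.

**Theorem 4.1.** *Let $p\ge2$, $r\ge K\ge1$, $N\ge n\ge2$ and $h\ge0$. Put $s=\lfloor r/K\rfloor$ and $c=2^{-4K-14}/(h+1)$.*

*(a) For every $P$, Algorithm 1 returns a grid with*
$$L_r(G)\le s\cdot\mathrm{OPT}+(pn/N)^s.$$

*(b) Suppose that $s=1$ and $N\le2^{cn}$, or that $s\ge2$ and $N\le cn^{s/(s-1)}$. For every deterministic rule with lookahead $h$, there is a finitely supported $P$ with $\mathrm{OPT}=0$ on which*
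$$L_r(G)\ge(cn/N)^s.$$

Two lemmas give the upper bound, and two more give the lower bound.

**Lemma 4.2.** *Some grid $G$ visited by Algorithm 1 has $\theta(G)\le\mathrm{OPT}$.*

*Proof.* Let $S$ attain $\mathrm{OPT}$. For a visited grid $G$, let $X_S$ be the set of bins of $G$ that belong to $S$. Every other bin of $G$ lies inside a bin of $S$. Hence each model on $S$ agrees with a model on $G$ at all positions avoiding $X_S$. This gives $|X_S|\le n$ and $D(X_S)\le\mathrm{OPT}$.

Suppose $\theta(G)>\mathrm{OPT}$ at all $N$ steps. By (1), the intervals in $S$ receive more than a $\delta$ fraction of all credit. The total credit is at least $N$, so they receive more than $n$. But no interval receives more than $1$, and $|S|\le n$. ∎

**Lemma 4.3.** *Let $X_1,\dots,X_s$ satisfy $D(X_i)\le\theta$.*

*(i) If $\mu$ is the probability that $x$ avoids none of them, then $L_{sK}(G)\le s\theta+\mu$.*

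*(ii) If every $x$ avoids at least $\nu\ge1$ of them, then $L_{sK}(G)\le s\theta/\nu$.*

*Proof.* For $\lambda\ge1$ we have $1+e^{-\lambda z}\le(1+e^{-z})^\lambda$, so $\ell(\lambda z)\le\lambda\ell(z)$. Together with convexity, this gives

$$\ell\Big(\frac{z_1+\dots+z_k}{\nu}\Big)\le\frac{\ell(z_1)+\dots+\ell(z_k)}{\nu}\qquad(k\ge\nu).\tag{2}$$

Choose $f_i$ within $\eta$ of the infimum defining $D(X_i)$. Set its spatial factors to zero on the bins in $X_i$. Then $f_i$ is unchanged at positions avoiding $X_i$ and vanishes elsewhere.

The model $\nu^{-1}\sum_i f_i$ has rank at most $sK$. At each position, apply (2) to the indices $i$ for which it avoids $X_i$. Taking expectations and letting $\eta\to0$ proves (ii). For (i), take $\nu=1$ and note that a position avoiding none of the sets has loss $\ell(0)=1$. ∎

**The Sign Pattern.** Let $m=2s$ and $g=2^j$ with $j\ge1$. Define

$$V=\{v\in\{0,\dots,g\}^m:\ v_i<g\text{ for at most }s\text{ indices }i\}.$$

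A *row* is a pair $(v,\sigma)$ with $v\in V$ and $\sigma_1,\dots,\sigma_m\in\{\pm e_1,\dots,\pm e_K\}\subset\mathbb R^K$. A *column* is a pair $(v',\tau)$ with $v'\in V$ and $\tau_1,\dots,\tau_m\in\{\pm1\}^K$. Their entry has label $y$ if

$$\|v-v'\|_\infty\le1\quad\text{and}\quad\langle\sigma_i,\tau_i\rangle=y\ \text{ for every } i \text{ with } v_i\ge1.\tag{3}$$

Some $v_i$ equals $g$, so an entry has at most one label. All other entries are unlabeled. Replacing $\sigma$ by $-\sigma$ reverses the label.

**Lemma 4.4.** *If $r<K(s+1)$, no real matrix of rank at most $r$ has strictly the correct sign at every labeled entry.*

*Proof.* Suppose $\langle\alpha_{v,\sigma},\beta_{v',\tau}\rangle$ is such a matrix, with vectors in $\mathbb R^r$. Let $\Sigma$ be the unit sphere in the $K(s+1)$-dimensional space of polynomials $q:\mathbb R\to\mathbb R^K$ of degree at most $s$.

For $q\in\Sigma$, let $\eta(q)$ be the $(s+1)$-st smallest of $\|q(1)\|,\dots,\|q(m)\|$. It is continuous and even in $q$. It is positive because $q$ has at most $s$ zeros. Put

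$$u_i(q)=g\min\{1,\ \|q(i)\|/\eta(q)\}.$$

At most $s$ of these numbers are less than $g$. Define

$$\omega_{v,\sigma}(q)=\prod_{i=1}^m\big(1-|u_i(q)-v_i|\big)_+\prod_{i:\,v_i\ge1}\langle q(i),\sigma_i\rangle_+,\qquad \Psi(q)=\sum_{v,\sigma}\omega_{v,\sigma}(q)\,\alpha_{v,\sigma}.$$

The map $\Psi:\Sigma\to\mathbb R^r$ is continuous, and $\omega_{v,\sigma}(-q)=\omega_{v,-\sigma}(q)$.

Fix $q$. Let $v'=\lfloor u(q)\rfloor$, which lies in $V$. Let $\tau_i$ be the vector of signs of $q(i)$, counting zero as positive.

Some weight $\omega_{v',\sigma}(q)$ is positive, because $v'_i\ge1$ implies $q(i)\ne0$. Every row $(v,\sigma)$ of positive weight satisfies (3) with $y=+1$ in column $(v',\tau)$. The row $(v,-\sigma)$ then has label $-1$ in that column. Therefore

$$\langle\Psi(q),\beta_{v',\tau}\rangle>0>\langle\Psi(-q),\beta_{v',\tau}\rangle,$$

and $\Psi(q)\ne\Psi(-q)$ for every $q$.

The Borsuk–Ulam theorem [11] states that every continuous map $S^d\to\mathbb R^d$ takes equal values at some antipodal pair. Here $d=K(s+1)-1\ge r$, a contradiction. ∎

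**Placing the Pattern in Space.** The *free set* of $v$ is $\Phi=\{i:v_i<g\}$. Group the rows by $(\Phi,\sigma)$ and the columns by $(\Phi,\tau)$. Since $2K\le2^K$, each side has at most

$$\Gamma=2^m2^{Km}=4^{(K+1)s}$$

groups. Partition mode 1 into one dyadic interval per row group, using fewer than $\Gamma$ splits. Do the same for the columns in mode 2.

Each group is a copy of the cube $\{0,\dots,g-1\}^\Phi$. For $0\le l\le j$, a *block of level $l$* is a dyadic subcube of side $g/2^l$ in a group. Assign intervals to blocks recursively: divide a block's interval equally among its $2^{|\Phi|}$ sub-blocks. One such subdivision takes fewer than $2^s$ splits.

This gives disjoint intervals $I_R$ for the rows $R$, and likewise for the columns. For each labeled entry, place an atom carrying its label at the left endpoints of its row and column intervals. Use one task, and set all other coordinates to $0$. Let $P_0$ be uniform on these atoms.

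There are at most $\Gamma g^s$ rows, each with at most $3^m2^{Km}$ labeled entries. So the number of atoms satisfies

$$M\le(36\cdot16^Kg)^s.\tag{4}$$

The next lemma makes these data separable by moving the atoms of a few rows over arbitrarily short distances.

**Lemma 4.5.** *For each row $R$, fix a depth $d_R\ge0$, and let $J_R$ be the leftmost dyadic interval $d_R$ levels below $I_R$. Put $W=\sum_{l=1}^j2^{(s-1)l}$. There is a random pair $(P,S)$, taking finitely many values, with the following properties.*

1. *$P$ is obtained from $P_0$ by moving atoms of some rows $R$ within $J_R$, in the first coordinate. Each row is affected with probability at most $3/g$.*
2. *Under $P$, the grid $S$ has $L_K(S)=0$.*
3. *$\mathbb E|S|\le17\,\Gamma W+\frac3g\sum_Rd_R$.*

*Proof.* Choose a uniformly random order of $\{1,\dots,m\}$ and an independent uniform threshold $t\in\{1,\dots,g\}$. For $v\in V$, let $\iota(v)$ be the first index in this order with $v_i\ge t$.

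Call a block *mixed* if $\iota$ is not constant on the points of $V$ within sup-distance $1$ of it. Ancestors of mixed blocks are mixed. Each row is a block of level $j$.

*Probability of being mixed.* Take a block of level $l$ with free set $\Phi$ and coordinate ranges $[b_i,b_i']$ for $i\in\Phi$. Call $i\in\Phi$ *early* if it precedes all indices outside $\Phi$. This has probability at most $1/(s+1)$.

Suppose $t<g$, and $t\notin[b_i,b_i'+1]$ for every early $i$. On the neighborhood of the block, the test $v_i\ge t$ then has a constant outcome for each early $i$, and it succeeds for each $i\notin\Phi$. So the block is not mixed. Consequently

$$\Pr[\text{mixed}]\le\frac1g+\frac{s}{s+1}\Big(2^{-l}+\frac1g\Big)\le3\cdot2^{-l}.\tag{5}$$

*The grid.* In both modes, $S$ separates the groups and subdivides every mixed block of level below $j$. For each mixed row $R$, it also splits the $d_R+1$ intervals on the path from $I_R$ to $J_R$. By (5),

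$$\mathbb E|S|\le2\Gamma+2\Gamma\sum_{l=0}^{j-1}2^{sl}\cdot2^s\cdot3\cdot2^{-l}+\frac3g\Big(\Gamma g^s+\sum_Rd_R\Big).$$

The middle term equals $12\Gamma W$. Since $W\ge g^{s-1}\ge1$, property 3 follows.

*The model.* Give column $(v',\tau)$ the vector $\beta=\tau_{\iota(v')}$. Give each unmixed row $(v,\sigma)$ the vector $\alpha=\sigma_{\iota(v)}$. These assignments are constant on unmixed blocks, and hence on the corresponding bins of $S$.

At a labeled entry of an unmixed row, $\iota(v')=\iota(v)$ and $v_{\iota(v)}\ge t\ge1$. So (3) gives $\langle\alpha,\beta\rangle=y$.

For a mixed row $R$, use the vector $e_1$ on the left half of $J_R$, and $-e_1$ on the rest of $I_R$. Leave an atom of this row in place if $y\langle e_1,\beta\rangle=1$. Otherwise move it to the midpoint of $J_R$, which lies in the right half.

Every atom now has $yf=1$, and scaling $f$ gives $L_K(S)=0$. Only mixed rows are affected, so (5) gives property 1. ∎

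**Proof of Theorem 4.1.** For (a), take the grid from Lemma 4.2 and a spread distribution on sets with $D(X)\le\mathrm{OPT}$. Draw $X_1,\dots,X_s$ independently from it. A fixed position avoids none of them with probability at most $(p\delta)^s$. So some draw has $\mu\le(p\delta)^s$. Apply Lemma 4.3(i). Later splits cannot increase the loss.

For (b), choose the power of two $g$ with $6N/n\le g<12N/n$. Run the rule on $P_0$, and let $G$ be its final grid. Let $N_R$ be the number of intervals of $G$ contained in $I_R$, so that $\sum_RN_R\le N$. Apply Lemma 4.5 with $d_R=N_R+h$. Some outcome $(P,S)$ has

$$|S|\le17\Gamma W+3h\Gamma g^{s-1}+\frac{3N}{g}\le17(h+1)\Gamma W+\frac n2.$$

We check that $34(h+1)\Gamma W\le n$.

- If $s=1$, then $2\le N\le2^{cn}$ forces $n\ge1/c>12$. Thus $W=\log_2g\le\log_2N\le cn$, while $34(h+1)4^{K+1}c<1$.
- If $s\ge2$, then $W\le2g^{s-1}\le2(12c)^{s-1}n$ and $\Gamma\le16^{(K+1)(s-1)}$. The claim follows from $12c\cdot16^{K+1}\le1/(85(h+1))$.

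Hence $|S|\le n$, and $\mathrm{OPT}=0$ under $P$.

The bin of $G$ containing the left endpoint of $I_R$ is at most $N_R$ levels below $I_R$. So $J_R$ lies in a single bin, even after $h$ further subdivisions. By induction on the steps, the rule sees the same laws and makes the same splits on $P$ as on $P_0$.

Any model on $G$ gives all atoms of a row the same first-mode factor. Its values at the atoms are therefore entries of a matrix of rank at most $r<K(s+1)$. By Lemma 4.4, some atom has $yf\le0$, and its loss is at least $1$. By (4),

$$L_r(G)\ge\frac1M\ge\Big(\frac{n}{432\cdot16^KN}\Big)^s\ge(cn/N)^s.\qquad∎$$

**Randomized Rules When $r<2K$.** For $s=1$, $h=0$ and $N\le2^{cn}$, the lower bound also holds with constant probability against randomized rules. Take all $d_R$ equal to $d=\lfloor n/(24\Gamma)\rfloor$, and take $288\Gamma N/n\le g<576\Gamma N/n$.

Since $n\ge1/c\ge576\Gamma$, we again have $W\le cn$. Lemma 4.5 then gives $\mathbb E|S|\le n/8+n/8$, so $|S|>n$ has probability at most $1/4$. On $P_0$, at most $24\Gamma N/n$ rows have $N_R>d$. The probability that one of them is affected is at most $1/4$. If none is affected, the preceding argument applies. By averaging, some separable $P$ forces loss at least $1/M=\Omega_K(n/N)$ with probability at least $1/2$.

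### 4.2 Competitive Fine-Graining

Call a rule *competitive* if there is a finite $C$ such that $\mathbb E\,L_r(G)\le C\cdot\mathrm{OPT}$ for every $P$. This is the kind of guarantee that tree approximation provides. With enough rank, Algorithm 1 provides it too.

**Theorem 4.6.** *Let $\epsilon>0$, let $d\ge1$ be an integer, and put $\kappa=3p(1+1/\epsilon)$. If*

$$N\ge(\kappa n)^{1+1/d}\qquad\text{and}\qquad r\ge K\lceil pd(1+1/\epsilon)\rceil,$$

*then Algorithm 1 has $L_r(G)\le(1+\epsilon)\,\mathrm{OPT}$ for every $P$. In particular, $d=\lceil\log_2(\kappa n)\rceil$ allows $N=\lceil2\kappa n\rceil$.*

*Proof.* Here put $s=\lceil pd(1+1/\epsilon)\rceil$. Draw $X_1,\dots,X_s$ as in the proof of Theorem 4.1(a). Let $\pi_I$ be the probability that bin $I$ lies in one draw. Then $\pi_I\le\delta$ and $\sum_I\pi_I\le n$. The probability that some bin lies in more than $d$ of the sets is at most

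$$\binom{s}{d+1}\sum_I\pi_I^{d+1}\le\Big(\frac{es}{d+1}\Big)^{d+1}n\delta^d<\kappa^{d+1}n\delta^d\le1.$$

Fix a draw in which no bin does. Every position then avoids at least $s-pd$ of the sets. Lemma 4.3(ii) gives the factor $s/(s-pd)\le1+\epsilon$. ∎

**Corollary 4.7.** *Fix $p\ge2$, $K$ and $h$. Let $N\ge n\ge2$ and $s=\lfloor r/K\rfloor$, and allow randomized rules.*

1. *If $s=1$, every competitive rule has $N>2^{cn}$. Uniform refinement with $p2^n$ splits suffices.*
2. *If $s\ge2$, every competitive rule has $N>cn^{1+1/(s-1)}$. If $s\ge2p$, then $N=\lceil(6pn)^{1+1/\lfloor s/2p\rfloor}\rceil$ suffices for the factor $2$.*
3. *A competitive rule with $N=O(n)$ needs $r=\Omega(\log n)$. For any fixed $\epsilon>0$, rank $O(\log n)$ and $O(n)$ splits suffice for the factor $1+\epsilon$.*

*Proof.* For given parameters, the hard distributions in Theorem 4.1(b) come from a finite family with $\mathrm{OPT}=0$. A competitive rule almost surely has zero loss on all of them. Fixing its random choices gives a deterministic rule with zero loss on all of them. So $N$ lies outside the range of Theorem 4.1(b), which proves the lower bounds in 1 and 2.

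If $N\le Cn$ and $n$ is large, these bounds force $s-1>\log n/\log(C/c)$. This is the lower bound in 3.

The uniform grid of depth $n$ refines every grid with $n$ splits. The other upper bounds follow from Theorem 4.6. ∎

### 4.3 A Cycle Criterion

Now let $p=2$ and $K=1$, with a single task. In this case a simple criterion shows that the range of $N$ in Theorem 4.1(b) is sharp.

Form a bipartite multigraph on the current bins. Join $I$ and $J$ by an edge of sign $y$ whenever label $y$ has positive probability in $I\times J$. A cycle is *negative* if its signs multiply to $-1$. Two parallel edges count as a cycle. A shortest negative cycle can be found in polynomial time by breadth-first search in the signed double cover.

> **Algorithm 2: Fine-graining along negative cycles**
>
> 1. Set $b=\lceil(10rn)^{1/(r-1)}\rceil$.
> 2. Repeat at most $n$ times:
>    - If there is no negative cycle of length at most $9rb$, stop.
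>    - Otherwise split every bin on one such cycle.

**Theorem 4.8.** *Let $p=2$, $K=1$ and $r\ge2$, with a single task. On separable data, Algorithm 2 reaches $L_r(G)=0$ using at most $189\,r\,n^{r/(r-1)}$ splits. For fixed $r$, the order $n^{r/(r-1)}$ is optimal among rules that guarantee zero loss.*

**Lemma 4.9.** *Suppose a signed multigraph has fewer than $b^r$ vertices and no negative cycle of length at most $9rb$. Then there are functions $\chi_1,\dots,\chi_r$ on its vertices such that $y\sum_i\chi_i(I)\chi_i(J)>0$ for every edge $IJ$ of sign $y$.*

*Proof.* Write $B(z,\rho)$ for a ball in the graph distance. Call a vertex set *scattered* if it can be partitioned into parts at pairwise distance at least $4$, each contained in a ball of radius $3rb$. Let $U_0$ be the set of all vertices. Let $U_i$ be a smallest subset of $U_{i-1}$ for which $U_{i-1}\setminus U_i$ is scattered.

Fix a vertex $z$ and an integer $0\le\rho\le3rb$. Remove $B(z,\rho)$ from $U_i$, and add all points of $U_{i-1}$ in $B(z,\rho+3)\setminus B(z,\rho)$. The complement in $U_{i-1}$ is still scattered: it consists of one part inside $B(z,\rho)$ and the old parts restricted to the outside of $B(z,\rho+3)$. By minimality,

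$$|U_i\cap B(z,\rho)|\le\big|U_{i-1}\cap\big(B(z,\rho+3)\setminus B(z,\rho)\big)\big|.$$

Put $\rho_i=3b(r-i)$. Summing over $\rho=\rho_i,\rho_i+3,\dots,\rho_{i-1}-3$ gives

$$b\,|U_i\cap B(z,\rho_i)|\le|U_{i-1}\cap B(z,\rho_{i-1})|.$$

Thus $|U_r\cap\{z\}|\le|U_0|/b^r<1$ for every $z$. So $U_r$ is empty, and the $r$ scattered sets $U_{i-1}\setminus U_i$ cover all vertices.

Enlarge each part of the $i$-th set by its neighbors. The enlarged parts are disjoint and mutually nonadjacent, and each lies in a ball of radius $3rb+1$. On an enlarged part, let $\chi_i$ be the product of the signs along the path from the ball's center in a breadth-first tree. Set $\chi_i=0$ elsewhere.

Every edge within an enlarged part has $y\chi_i(I)\chi_i(J)=1$. Otherwise it would close a negative cycle of length at most $6rb+3\le9rb$. Every other edge has $\chi_i(I)\chi_i(J)=0$. Each edge lies within an enlarged part for at least one $i$, which proves the lemma. ∎

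**Proof of Theorem 4.8.** Let a rank-one model on $S$, with $|S|\le n$, separate the data. Suppose no bin of a cycle belongs to $S$. Then the model's factors are constant on each of those bins. The sign of each factor value occurs twice in the product of the edge signs, so the cycle is positive.

Every round therefore splits a new member of $S$. If all $n$ rounds are completed, then $S\subseteq G$ and $L_1(G)=0$. Otherwise the graph has no short negative cycle, and it has at most $9rbn+2<10rbn\le b^r$ vertices. Lemma 4.9 gives a separating rank-$r$ model.

Since $(10r)^{1/(r-1)}\le20$, we have $b\le21n^{1/(r-1)}$. This bounds the number of splits by $9rbn\le189\,r\,n^{r/(r-1)}$. Optimality follows from Theorem 4.1(b). ∎

## 5 Discussion

In the worst case, local fine-graining of a latent factor model is limited by its rank, whatever cell statistic guides it. Below twice the target rank, matching the best grid takes exponentially many splits. Each further multiple of the target rank improves the deterministic rate on separable data by one power of $n/N$. Logarithmic rank restores a near-best guarantee with linearly many splits.

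The hard distributions are concentrated and have strongly dependent modes, so milder data may allow more. The lower bounds also do not cover methods that read raw coordinates at unlimited precision.

Three questions remain open. Algorithm 1 searches over sets of bins and solves non-convex fitting problems, and we do not know an efficient version. For $r\ge2K$, we have not determined the optimal loss of randomized rules that may fail with small probability. Finally, outside the setting of Theorem 4.8, our upper and lower bounds on the number of splits needed for zero loss do not match when $r\ge2K$.

## References

1. S. Zheng, R. Yu, Y. Yue. Multi-resolution tensor learning for large-scale spatial data. arXiv:1802.06825, 2018.
2. J. Y. Park, K. T. Carr, S. Zheng, Y. Yue, R. Yu. Multiresolution tensor learning for efficient and interpretable spatial analysis. *ICML*, 2020.
3. S. Weissmann, A. Wilson, J. Zech. Multilevel optimization for inverse problems. arXiv:2204.13732, 2022.
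4. N. J. E. Richardson, N. Marusenko, M. P. Friedlander. Multiscale methods for discretized continuous optimization: convergence and cost analysis. arXiv:2512.13993, 2025.
5. A. Paing, A. Jacot. Convex optimization is free when accuracy is expensive. arXiv:2609.35418, 2026.
6. P. Binev, R. DeVore. Fast computation in adaptive tree approximation. *Numerische Mathematik* 97, 2004.
7. P. Binev. Tree approximation for hp-adaptivity. *SIAM Journal on Numerical Analysis* 56, 2018.
8. P. Binev, F. Fierro, A. Veeser. Near-best adaptive approximation on conforming meshes. arXiv:1912.13437.
9. R. Bar-Yehuda, S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *Journal of Algorithms* 2, 1981.
10. H. Hatami, K. Hosseini, X. Meng. A Borsuk–Ulam lower bound for sign-rank and its applications. *STOC*, 2023.
11. J. Matoušek. *Using the Borsuk–Ulam Theorem.* Springer, 2003.
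12. P. Papasoglu. Uryson width and volume. *Geometric and Functional Analysis* 30, 2020.
13. H. A. Kierstead, E. Szemerédi, W. T. Trotter. On coloring graphs with locally small chromatic number. *Combinatorica* 4, 1984.
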